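\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{BIBO stability forces a finite Volterra series in discrete-time polynomial systems started at rest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discrete-time polynomial system that starts at an equilibrium and whose inputs range over all of $\R^m$. Call it BIBO stable if every bound on the input yields a uniform bound on the output. We prove that it is BIBO stable iff its input--output map is realized by a finite cascade of stable linear systems with polynomial couplings. No assumption on reachability, observability or degree is needed. Stability thus forces a finite Volterra series, a finite Hankel-rank, a polynomial gain, and exponential forgetting at a rate independent of the input amplitude. If the Volterra series does not terminate, the worst-case growth rate of the output is at least a positive power of the amplitude, for all large amplitudes. As consequences, an observable BIBO stable system of this kind has a sum-of-squares ISS Lyapunov function on the Zariski closure of its reachable set, and BIBO stability is decidable when the coefficients are rational.
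\end{abstract}

\section{Introduction}
This paper determines the stable input-output maps of \emph{polynomial systems}
\begin{equation}
\label{eq:sys}
 x(t+1)=f(x(t),u(t)),\quad x(0)=x_0,\quad y(t)=h(x(t)).
\end{equation}
Here $x(t)\in\R^n$, $u(t)\in\R^m$, $y(t)\in\R^{n_y}$, and $f,h$ are polynomial maps with real coefficients. The system starts \emph{at rest}, that is, $f(x_0,0)=x_0$. We call it \emph{BIBO stable} if for every $R$ there is a constant that bounds the output at all times and for all inputs of amplitude at most $R$.

Petreczky, Ortega, Rossmannek and Dar\'oczy \cite{PORD} showed that an input-output map has a stable state-affine realization exactly when it has finite Hankel-rank and forgets its past inputs. Forgetting is then exponential, and minimal realizations inherit its rate. Finite Hankel-rank is a strong hypothesis, which already fails for $x(t+1)=x(t)^2+u(t)$. As noted in \cite{PORD}, links between external and internal stability of more general nonlinear systems usually rest on strong reachability or observability assumptions.

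The \emph{first contribution} of this paper is that, for \eqref{eq:sys}, both finite Hankel-rank and forgetting follow from BIBO stability. A BIBO stable system \eqref{eq:sys} has a terminating Volterra series, whose degree is attained within the last $n$ inputs. Its minimal state-affine realization is a cascade of stable linear systems. Hence nonlinear feedback in a BIBO stable polynomial system at rest can always be removed by a change of realization.

This has two consequences for identification, where \eqref{eq:sys} is a standard model class \cite{Paduart}. First, requiring BIBO stability at all amplitudes reduces this class exactly to finite Volterra models. No parametrization or Lyapunov certificate can enlarge it. Second, an identified model at rest whose Volterra series does not terminate has unbounded outputs on some bounded set of inputs, however well it fits the data.

The \emph{second contribution} concerns state-space representations. If \eqref{eq:sys} is BIBO stable and observable, then it is input-to-state stable (ISS) on the Zariski closure of its reachable set, with a sum-of-squares (SOS) Lyapunov function. For this class, this is an input-output test of the kind proposed as future work in \cite{PORD}. We also show that BIBO stability of \eqref{eq:sys} is decidable for rational coefficients.

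\textbf{Related work.}
Realization theory of \eqref{eq:sys} is due to Sontag \cite{SonBook,SonBounded}. He proved that finitely realizable maps whose degree in each past input is uniformly bounded have state-affine realizations, and that those of finite total degree are realized by cascades of linear systems \cite[Sec.~6]{SonBook}. A continuous-time counterpart is \cite{Crouch}. The degree bound is an assumption in these works, whereas we derive it from stability. The literature on recursive polynomial filters gives sufficient conditions for stability under small inputs, and it has long been observed there that large inputs tend to destabilize such filters \cite{LeeMathews,MumoloCarini,MathewsSicuranza}. We know of no earlier necessary and sufficient condition for general systems \eqref{eq:sys}. Maps with fading memory are approximated by finite Volterra series \cite{BoydChua} and have exact stable state-affine realizations, in general of infinite dimension \cite{DOPR}. Their relation to incremental ISS is studied in \cite{Bainier}.

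Our proof borrows four tools: leading exponents of subalgebras \cite{KK}, valuations at infinity as a way to study degree growth \cite{FJ}, the limit degree of a difference field \cite{Cohn}, and symmetrization followed by Markov's inequality \cite{NS}.

\section{Preliminaries}
Let $\N=\{0,1,\ldots\}$, $\U=\R^m$ and $\U_R=[-R,R]^m$. We write $\U^*$ for the set of finite words over $\U$, $\epsilon$ for the empty word, $|w|$ for the length of $w$, and $0^t$ for the word of $t$ zero inputs. For $a\in\N^m$, put $|a|=\sum_i a_i$ and $u^a=\prod_i u_i^{a_i}$. A matrix is \emph{stable} if its spectral radius is less than one.

We use three classical inequalities \cite{BE}. Let $p=\sum_a p_au^a$ have total degree at most $k$. Bernstein's growth inequality, applied in each variable, bounds $|p|$ on the complex unit polydisc by $3^{mk}\sup_{\U_1}|p|$. Cauchy's estimate and scaling give
\begin{equation}
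\label{eq:coef}
 |p_a|\le 3^{mk}R^{-|a|}\sup\nolimits_{\U_R}|p|.
\end{equation}
Next, if $B\subseteq\C^m$ is bounded and $B'$ is $\U_1$ or a nonempty open subset of $\C^m$, then there is $C\ge1$, depending only on $B$ and $B'$, such that
\begin{equation}
\label{eq:bw}
 \sup\nolimits_B|p|\le C^k\sup\nolimits_{B'}|p|.
\end{equation}
Finally, for real $p$ in one variable, Markov's inequality gives $|p'(0)|\le2k^2\sup_{[0,1]}|p|$.

We also use the following algebraic fact.

\textbf{(F)} Let $\mathcal B$ be an $\R$-algebra without zero divisors. A homomorphism defined on $\mathcal B$ is injective if it maps some transcendence basis contained in $\mathcal B$ to an algebraically independent family.

Indeed, every nonzero element of $\mathcal B$ divides a nonzero polynomial in that basis, namely the constant term of an equation of least degree.

\subsection{State-space representations}
The \emph{response map} $H:\U^*\to\R^{n_y}$ of \eqref{eq:sys} sends $u(0)\cdots u(t-1)$ to $y(t)$. For any map $H:\U^*\to\R^{n_y}$, put
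\[
 M_t(R)=\sup\nolimits_{w\in\U_R^t}\|H(w)\|_2.
\]
Then $H$ is \emph{BIBO stable} if $\sup_tM_t(R)<\infty$ for every $R$. Following \cite{PORD}, $H$ is \emph{uniformly forgetting (UF)} on $\U_R$ if
\[
 \sup\{\|H(wv)-H(v)\|_2 \mid w\in\U_R^*,\ v\in\U_R^t\}
\]
is finite and tends to zero as $t\to\infty$. It is \emph{uniformly exponentially forgetting (UEF) with rate $\beta\in(0,1)$} on $\U_R$ if this supremum is at most $C_R\beta^t$ for some $C_R$.

A \emph{state-affine system (SAS)} has the form $z(t+1)=A_{u(t)}z(t)+b_{u(t)}$, $y(t)=Cz(t)+d$. It is a minimal SAS realization iff it is observable and its reachable states affinely span the state space \cite{SonBounded,PORD}. The minimal dimension is the Hankel-rank of the family $\{H(u\,\cdot)-H\}_{u\in\U}$, which we call the \emph{Hankel-rank} of $H$.

A \emph{cascade} is a SAS with $z(0)=0$ whose state splits into blocks $z_1,z_2,\ldots$ such that
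\begin{equation}
\label{eq:casc}
 z_j^+=A_jz_j+\sum_{i<j}B_{ji}(u)z_i+b_j(u).
\end{equation}
Here $z^+$ is the next state, the matrices $A_j$ are constant, $B_{ji}$ and $b_j$ are polynomial, and $b_j(0)=0$. The cascade is \emph{stable} if every $A_j$ is stable.

\subsection{Realization theory of polynomial response maps}
We recall the framework of \cite{SonBook}. For $s\in\N$, let $\xi_s=(\xi_{s,1},\ldots,\xi_{s,m})$ be variables, which stand for the input applied $s$ steps before the last one. An \emph{exponent} is a finitely supported sequence $\alpha=(\alpha_0,\alpha_1,\ldots)$ in $\N^m$, and $|\alpha|=\sum_s|\alpha_s|$.

A \emph{Volterra series} is a real formal series $\varphi=\sum_\alpha c_\alpha\xi^\alpha$ that has finite degree in each single variable. The exponents of $\varphi$ are those with $c_\alpha\ne0$, and $\deg\varphi$ is the supremum of $|\alpha|$ over them. The series is \emph{finite}, or \emph{terminates}, if $\deg\varphi<\infty$.

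Setting $\xi_s=0$ for $s\ge k$ gives a polynomial $\varphi|_k$. These truncations are ring homomorphisms that together determine $\varphi$. Hence the algebra $\V$ of Volterra series has no zero divisors. For $w\in\U^k$, let $\varphi(w)$ be the value of $\varphi|_k$ when $\xi_0,\ldots,\xi_{k-1}$ are the letters of $w$ read from right to left. Then $\varphi(0w)=\varphi(w)$.

A response map is \emph{polynomial} if its components lie in $\V$. Its degree is the largest degree of a component. The response map of \eqref{eq:sys} is polynomial because the system starts at rest.

Let $\sigma$ be the substitution $\xi_s\mapsto\xi_{s+1}$. Define linear maps $K_a:\V\to\V$, $a\in\N^m$, by the finite expansion
\[
 \varphi=\sum_a\xi_0^a\,\sigma(K_a\varphi),
 \quad\text{i.e.,}\quad
 \varphi(wu)=\sum_au^a(K_a\varphi)(w).
\]
A subalgebra of $\V$ containing $1$ is \emph{invariant} if every $K_a$ preserves it. The \emph{observation space} $\mathcal L_H$ is the span of $1$ and of all series $K_{a_k}\cdots K_{a_1}H_l$, $k\ge0$, where $H_l$ is a component of $H$. By polynomial interpolation, for any $R>0$ it is also the span of $1$ and the maps $w\mapsto H_l(wv)$, $v\in\U_R^*$.

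The \emph{observation algebra} $\A_H$ is the invariant algebra generated by $\mathcal L_H$. We call its transcendence degree over $\R$ the \emph{algebraic rank} of $H$. Finite algebraic rank is finite realizability in the sense of \cite{SonBook}. For \eqref{eq:sys}, each element of $\A_H$ is a polynomial in the state, so the algebraic rank is at most $n$.

The next lemma is a form of finite-time reachability from \cite{SonBook}. We include its proof.

\begin{Lemma}
\label{lem:inj}
If $\A$ is invariant and has transcendence degree at most $n$, then $\varphi\mapsto\varphi|_n$ is injective on $\A$.
\end{Lemma}
\begin{proof}
The prime ideals $I_k=\{\varphi\in\A\mid\varphi|_k=0\}$ decrease and have intersection $\{0\}$. Moreover, $\varphi\in I_{k+1}$ iff $K_a\varphi\in I_k$ for all $a$. Thus $I_k=I_{k+1}$ implies that the chain is constant from $k$ on, so $I_k=\{0\}$. If $I_k\ne I_{k+1}$, then by \textbf{(F)} the transcendence degree of $\A/I_{k+1}$ exceeds that of $\A/I_k$. This can happen at most $n$ times, so $I_n=\{0\}$.
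\end{proof}

For $R\ge1$ and $\delta\ge0$, define
\[
 \|\varphi\|_{R,\delta}=\sup\nolimits_{w\in\U_R^*}R^{-\delta|w|}|\varphi(w)|.
\]
If $\varphi$ has total degree at most $k$ in $\xi_0$, then \eqref{eq:coef} applied to $u\mapsto\varphi(wu)$ gives
\begin{equation}
\label{eq:K}
 \|K_a\varphi\|_{R,\delta}\le3^{mk}R^{\delta-|a|}\|\varphi\|_{R,\delta}.
\end{equation}

\section{Main result}
\begin{Theorem}
\label{thm:main}
Let $H$ be a polynomial response map of algebraic rank at most $n$, where $n\ge1$. For instance, $H$ may be the response map of \eqref{eq:sys}. Let $D$ be the degree of $H|_n$, with $D=0$ if $H$ is constant.

\textbf{(A)} Either $\deg H\le D$, or $\deg H=\infty$ and there are $c,R_0>0$ such that
\begin{equation}
\label{eq:growth}
 \limsup_{t\to\infty}M_t(R)^{1/t}\ge R^c\quad\text{for all }R\ge R_0.
\end{equation}

\textbf{(B)} The following are equivalent:
\textbf{(1)} $H$ is BIBO stable;
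\textbf{(2)} $H$ is UF on every $\U_R$;
\textbf{(3)} for some $\beta\in(0,1)$, $H$ is UEF with rate $\beta$ on every $\U_R$;
\textbf{(4)} $H$ is realized by a stable cascade.

\textbf{(C)} If these conditions hold, then $\sup_tM_t(R)=O(R^D)$ as $R\to\infty$. The cascade can be chosen to be a minimal SAS realization, of dimension less than $\binom{mn+D}{D}$. Let $\rho$ be the largest spectral radius of its matrices $A_j$, with $\rho=0$ if there are none. On each $\U_R$, $R>0$, the map $H$ is UEF with every rate $\beta\in(\rho,1)$ and with no rate $\beta<\rho$.
\end{Theorem}

The difficulty lies in \textbf{(A)}. High degree alone does not produce large outputs, since the coefficients may be very small; see Remark \ref{rem:sharp}. We discount the degree in the input of age $s$ by $\theta^s$ and follow the dominant monomials as $\theta$ moves from $0$ to $1$. Lemma \ref{lem:window} confines dominant monomials to the last $n$ inputs whenever they exist. Lemmas \ref{lem:zero} and \ref{lem:theta} show that they exist unless outputs grow fast.

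Fix $\kappa\in[1,2]^m$ with components linearly independent over $\Q$, and set
\[
 P_\alpha(\theta)=\sum\nolimits_s\langle\kappa,\alpha_s\rangle\theta^s.
\]
The map $\alpha\mapsto P_\alpha$ is additive and injective. For $\theta\in(0,1]$, let $\deg_\theta\varphi$ be the supremum of the \emph{weights} $P_\alpha(\theta)$ of the exponents of $\varphi$, with $\deg_\theta0=-\infty$. For $\theta\in[0,1)$, write $\alpha\prec_\theta\alpha'$ if $P_\alpha<P_{\alpha'}$ on some interval $(\theta,\theta+\varepsilon)$. This is a total order. It is preserved by adding an exponent to both sides, and by prepending or deleting a common first entry.

\textbf{(O)} For $\theta\in(0,1)$ and $N\in\N$, the set $\{P_\alpha(\theta)\mid|\alpha|\le N\}$ contains no infinite strictly increasing sequence.

Indeed, its elements are sums of $N$ numbers from $\{0\}\cup\{\kappa_i\theta^s\}_{i,s}$, and every sequence of such numbers has a nonincreasing subsequence.

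Call $\theta\in(0,1)$ \emph{generic} if it is transcendental over $\Q(\kappa)$. Distinct exponents then have distinct weights. By \textbf{(O)}, for generic $\theta$ every nonempty set of exponents with bounded $|\alpha|$ has a $\prec_\theta$-greatest element.

In the next three lemmas, $\A$ is an invariant algebra of transcendence degree at most $n$. We consider four properties that it may have.

$\mathbf{G}(\theta)$: every nonzero $\varphi\in\A$ has a $\prec_\theta$-greatest exponent.

$\mathbf{W}(\theta)$: $\deg_\theta\varphi=\deg_\theta(\varphi|_n)$ for all $\varphi\in\A$.

\textbf{(I)}: $\varphi\mapsto\varphi|_1$ is injective on $\A$.

\textbf{(T)}: for all $\varphi\in\A$ and $\delta>0$, there are arbitrarily large $R$ with $\|\varphi\|_{R,\delta}<\infty$.

\begin{Lemma}
\label{lem:window}
Let $\theta\in[0,1)$ and assume $\mathbf G(\theta)$. Then the greatest exponent $\alpha$ of any nonzero $\varphi\in\A$ has $\alpha_s=0$ for $s\ge n$. Moreover, $\mathbf W(\theta')$ holds for all $\theta'$ in some interval $(\theta,\theta+\varepsilon)$.
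\end{Lemma}
\begin{proof}
Write $\alpha(\varphi)$ for the greatest exponent. Then $\alpha(\varphi\psi)=\alpha(\varphi)+\alpha(\psi)$. If $\alpha(\var_1),\ldots,\alpha(\varphi_k)$ are linearly independent, distinct monomials in the $\varphi_i$ have distinct greatest exponents, so the $\varphi_i$ are algebraically independent. Hence the $\Q$-span $E$ of all $\alpha(\varphi)$ has dimension at most $n$.

The shift $(\alpha_0,\alpha_1,\ldots)\mapsto(\alpha_1,\alpha_2,\ldots)$ sends $\alpha=\alpha(\varphi)$ to $\alpha(K_{\alpha_0}\varphi)$, so it preserves $E$. It is nilpotent on $E$, since exponents have finite support. Its $n$th power therefore vanishes on $E$. This proves the first claim.

Let $\mathcal B=\{\varphi|_{n+1}\mid\varphi\in\A\}$ and let $r$ be its transcendence degree. If $r=0$, then $\A=\R$ by Lemma \ref{lem:inj}, so assume $r\ge1$. By the first claim, no greatest exponent of an element of $\mathcal B$ involves $\xi_n$.

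The polynomials of degree at most $N$ in a transcendence basis of $\mathcal B$ form a space of dimension $\binom{N+r}{r}$. By Gaussian elimination, its elements have that many distinct greatest exponents, each of size $O(N)$. For large $N$, these lattice points cannot all lie in a subspace of dimension less than $r$. So there are $p_1,\ldots,p_r\in\mathcal B$ with linearly independent greatest exponents $\alpha^1,\ldots,\alpha^r$. They form a transcendence basis.

Choose scalar variables $\zeta_1,\ldots,\zeta_r$ such that the corresponding $r\times r$ minor of $(\alpha^1,\ldots,\alpha^r)$ is nonzero. Then
\[
 \Delta=\det(\zeta_j\partial_{\zeta_j}p_i)_{i,j}
\]
has greatest exponent $\sum_i\alpha^i$. For a component $\zeta$ of $\xi_n$, let $\Delta_{\zeta,j}$ be obtained by replacing column $j$ with $(\zeta\partial_\zeta p_i)_i$. The operator $\zeta\partial_\zeta$ removes the greatest term of each $p_i$, so all exponents of $\Delta_{\zeta,j}$ are $\prec_\theta\sum_i\alpha^i$. Only finitely many exponents are involved. Hence there is $\varepsilon>0$ such that, for all $\zeta$ and $j$,
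\begin{equation}
\label{eq:strict}
 \deg_{\theta'}\Delta_{\zeta,j}<\deg_{\theta'}\Delta,
 \qquad\theta<\theta'<\theta+\varepsilon.
\end{equation}

By Cramer's rule,
\begin{equation}
\label{eq:cramer}
 \Delta\,\zeta\partial_\zeta p=\sum\nolimits_j\Delta_{\zeta,j}\,\zeta_j\partial_{\zeta_j}p
\end{equation}
for $p=p_1,\ldots,p_r$. In characteristic zero, a derivation that vanishes on $\R[p_1,\ldots,p_r]$ vanishes on every element algebraic over it. Thus \eqref{eq:cramer} holds for all $p\in\mathcal B$. Together with \eqref{eq:strict}, it gives $\deg_{\theta'}(\zeta\partial_\zeta p)<\deg_{\theta'}p$ for $p\ne0$. So no monomial of maximal $\theta'$-weight in $p$ involves $\xi_n$. That is,
\[
 \deg_{\theta'}(\varphi|_{k+1})=\deg_{\theta'}(\varphi|_k)
 \quad\text{for all }\varphi\in\A
\]
holds for $k=n$. It follows for all $k\ge n$ by induction, because
\[
 \deg_{\theta'}(\varphi|_{k+1})
 =\max_a\{\langle\kappa,a\rangle+\theta'\deg_{\theta'}((K_a\varphi)|_k)\}.
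\]
This is $\mathbf W(\theta')$.
\end{proof}

\begin{Lemma}
\label{lem:zero}
Properties \textbf{(I)} and \textbf{(T)} imply $\mathbf G(0)$.
\end{Lemma}
\begin{proof}
Let $\varphi_0\in\A$ be nonzero. Given $\varphi_t$, let $a_t$ maximize $\langle\kappa,a\rangle$ subject to $K_a\varphi_t\ne0$, and put $\varphi_{t+1}=K_{a_t}\varphi_t$. The order $\prec_0$ is lexicographic in the numbers $\langle\kappa,\alpha_s\rangle$. So if some $\varphi_t$ is constant, then $(a_0,\ldots,a_{t-1},0,\ldots)$ is the greatest exponent of $\varphi_0$.

Suppose that no $\varphi_t$ is constant. By \textbf{(I)}, the polynomial $p_t=\varphi_t|_1$ is nonconstant, so $a_t\ne0$. The total degree of $\varphi_t$ in $\xi_0$, and hence $\deg p_t$, is at most $2|a_t|$. We obtain a contradiction in three steps.

\textbf{Step 1: eventual relations.}
For $Q\in\R[X_0,X_1,\ldots]$, write $Q[t]=Q(\varphi_t,\varphi_{t+1},\ldots)$. For a monomial $X^e$, put $\tau_t(e)=\sum_se_sa_{t+s}$. Leading coefficients multiply, so
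\[
 K_a(X^e[t])=
 \begin{cases}
 X^e[t+1]&\text{if }a=\tau_t(e),\\
 0&\text{if }\langle\kappa,a\rangle>\langle\kappa,\tau_t(e)\rangle.
 \end{cases}
\]
Let $\mathfrak p$ be the ideal of all $Q$ with $Q[t]=0$ for all large $t$.

Suppose that $Q\ne0$ and $Q[t]=0$ for some $t$. Among the sequences $(\tau_j(e))_{j\ge t}$ of the monomials of $Q$, let $(\tau_j)_{j\ge t}$ be the lexicographically greatest, entries being compared through $\langle\kappa,\cdot\rangle$. Let $Q'$ be the sum of the terms of $Q$ with that sequence. Apply $K_{\tau_t},K_{\tau_{t+1}},\ldots$ successively to $Q[t]=0$. Every term outside $Q'$ is annihilated at the first index where its sequence differs. Hence
\begin{equation}
\label{eq:top}
 0\ne Q'\in\mathfrak p.
\end{equation}
This has three consequences.

(a) If $Q[t]=0$ for infinitely many $t$, then $Q\in\mathfrak p$. This follows by induction on the number of terms, applied to $Q-Q'$. In particular, $\mathfrak p$ is prime.

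(b) If $X_0,\ldots,X_{k-1}$ are algebraically independent modulo $\mathfrak p$, then $\varphi_t,\ldots,\varphi_{t+k-1}$ are algebraically independent for every $t$. In particular, $k\le n$.

(c) There is $C_1$ such that $|a_t|\le C_1\sum_{s=1}^n|a_{t-s}|$ for $t\ge n$. To see this, apply \eqref{eq:top} to a relation among $\varphi_0,\ldots,\varphi_n$. No monomial lies in $\mathfrak p$, so $Q'$ contains distinct monomials $X^e,X^{e'}$. Then $\sum_{s=0}^n(e_s-e'_s)a_{t+s}=0$ for all $t$, which is a nontrivial linear recurrence.

\textbf{Step 2: the relations become stationary.}
Let $F$ be the fraction field of $\R[X_0,X_1,\ldots]/\mathfrak p$, and let $F_N$ be the subfield generated by $X_0,\ldots,X_N$. Let $S$ be the substitution $X_s\mapsto X_{s+1}$. Since $Q\in\mathfrak p$ iff $SQ\in\mathfrak p$, it induces an embedding $S:F\to F$.

Take the largest $k$ for which the hypothesis of (b) holds. Then $k\ge1$, since the $\varphi_t$ are nonconstant. The element $X_k$ is algebraic over $F_{k-1}$. Applying $S$ repeatedly shows that $F$ is algebraic over $F_{k-1}$.

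For $N\ge k$, let $\mu_N$ be the minimal polynomial of $X_N$ over $F_{N-1}$. The polynomial $S\mu_N$ annihilates $X_{N+1}$, so $\deg\mu_N$ is nonincreasing. Hence there is $N_*\ge k$ with $\mu_{N+1}=S\mu_N$ for all $N\ge N_*$.

The ideal $\mathfrak p\cap\R[X_0,\ldots,X_{N_*}]$ is finitely generated. So there is $t_0$ such that $Q\mapsto Q[t]$ vanishes on it for all $t\ge t_0$. By (b) and \textbf{(F)}, for each such $t$ we obtain a field embedding
\[
 \iota_t:F_{N_*}\to\operatorname{Frac}\A,
 \qquad\iota_t(X_s)=\varphi_{t+s}.
\]
Suppose these embeddings are defined on $F_N$, where $N\ge N_*$, for all $t\ge t_0$. Then $\iota_t\mu_{N+1}=\iota_tS\mu_N=\iota_{t+1}\mu_N$, and this polynomial annihilates $\varphi_{t+N+1}$. Thus $\iota_t$ extends to $F_{N+1}$. By induction, $\mathfrak p$ is exactly the kernel of $Q\mapsto Q[t]$ for every $t\ge t_0$.

Replace $\varphi_0$ by $\varphi_{t_0}$. By \textbf{(I)}, the sequences $(p_0,p_1,\ldots)$ and $(p_1,p_2,\ldots)$ now have the same ideal of relations $\mathfrak p$.

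\textbf{Step 3: the $p_t$ cannot be too small.}
The field $F$ embeds into $\R(\xi_0)$, so it is finitely generated. Thus $F=F_N$ for some $N$. The polynomial maps
\[
 \pi=(p_0,\ldots,p_N),\qquad\pi'=(p_1,\ldots,p_{N+1})
\]
on $\C^m$ satisfy the same relations, so their images have the same Zariski closure $Y$. By generic smoothness, a general point of $Y$ is smooth and has, under each of the two maps, a preimage at which that map is a submersion into $Y$. The local normal form of submersions gives a ball $B\subseteq\C^m$ and a biholomorphism $g$ from $B$ onto an open subset of $\C^m$ such that $\pi\circ g=\pi'$.

For each $t$, there are $Q_1,Q_2\in\R[X_0,\ldots,X_N]$ with $Q_1\notin\mathfrak p$ and $Q_1X_t-Q_2\in\mathfrak p$. Therefore
\[
 Q_1(\pi)p_t=Q_2(\pi),\qquad Q_1(\pi')p_{t+1}=Q_2(\pi').
\]
Since $Q_1(\pi')\ne0$, it follows that $p_{t+1}=p_t\circ g$ on $B$. By \eqref{eq:bw}, there is $C_2\ge1$, independent of $t$, with
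\[
 \sup\nolimits_B|p_{t+1}|=\sup\nolimits_{g(B)}|p_t|
 \ge C_2^{-|a_t|}\sup\nolimits_B|p_t|.
\]
Put $L_t=\sum_{s<t}|a_s|\ge t$. Then
\begin{equation}
\label{eq:lower}
 \sup\nolimits_B|p_t|\ge C_2^{-L_t}\sup\nolimits_B|p_0|.
\end{equation}

On the other hand, \eqref{eq:K} and $|a_s|\ge1$ give
\[
 \|\varphi_t\|_{R,1/2}\le(9^mR^{-1/2})^{L_t}\|\varphi_0\|_{R,1/2}.
\]
Also, $\sup_{\U_1}|p_t|\le R^{1/2}\|\varphi_t\|_{R,1/2}$, and $\deg p_t\le2C_1L_t$ for $t\ge n$ by (c). Hence \eqref{eq:bw} yields $C_3$, independent of $R$ and $t\ge n$, with
\[
 \sup\nolimits_B|p_t|\le R^{1/2}(C_3R^{-1/2})^{L_t}\|\varphi_0\|_{R,1/2}.
\]
By \textbf{(T)}, the last norm is finite for some $R>(C_2C_3)^2$. This contradicts \eqref{eq:lower} as $t\to\infty$.
\end{proof}

\begin{Lemma}
\label{lem:theta}
For $\theta\in(0,1)$, properties \textbf{(I)}, \textbf{(T)} and $\mathbf W(\theta)$ imply $\mathbf G(\theta)$.
\end{Lemma}
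\begin{proof}
For nonzero $\varphi\in\A$, let $\bar\varphi$ be the sum of its terms of weight $\deg_\theta\varphi$. By $\mathbf W(\theta)$, this weight is finite and $\bar\varphi\ne0$. It suffices to show that $\bar\varphi$ has finitely many terms, since its $\prec_\theta$-greatest exponent is then the greatest exponent of $\varphi$.

\textbf{Step 1: $\bar\varphi$ converges absolutely at every amplitude.}
For a series $\psi=\sum c_\alpha\xi^\alpha$, put $[\psi]_R=\sum|c_\alpha|R^{|\alpha|}$. We show that $[\bar\varphi]_R<\infty$ for all $R$.

Let $c_\alpha\xi^\alpha$ be a term of $\bar\varphi$, and let $\ell$ be the least index from which $\alpha$ vanishes. Put $\varphi_s=K_{\alpha_{s-1}}\cdots K_{\alpha_0}\varphi$. As $\alpha$ has maximal weight,
\[
 \nu_s:=\deg_\theta\varphi_s
 =\sum\nolimits_{j\ge s}\theta^{j-s}\langle\kappa,\alpha_j\rangle.
\]
Hence $\sum_s\nu_s\le b|\alpha|$, where $b=2/(1-\theta)$. The total degree of $\varphi_s$ in $\xi_0$ is at most $\nu_s$. For $s<\ell$, the series $\varphi_s$ is nonconstant, so $\nu_s\ge1$ by \textbf{(I)}. Thus $\ell\le b|\alpha|$.

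Now $c_\alpha=\varphi_\ell(\epsilon)$. Applying \eqref{eq:K} $\ell$ times with $\delta=1/(2b)$ gives
\[
 |c_\alpha|\le(3^{mb}R^{-1/2})^{|\alpha|}\|\varphi\|_{R,\delta}.
\]
The exponents of $\bar\varphi$ with $|\alpha|=N$ involve only the first $m\lfloor bN\rfloor$ variables, so there are at most $2^{(mb+1)N}$ of them. The claim follows from \textbf{(T)}.

\textbf{Step 2: an identity between Jacobian minors.}
Work over the fraction field of $\V$. For $\psi\in\V$, define the row vector
\[
 \nabla_t\psi=(\partial\psi/\partial\xi_{t+s,i})_{s\in\N,\,1\le i\le m},
\]
and let $E_t$ be the span of all $\nabla_t\bar\varphi$, $0\ne\varphi\in\A$.

Any $n+1$ elements of $\A$ are algebraically dependent, so their Jacobian minors of order $n+1$ vanish. A minor of the series $\bar\varphi_i$ is a weighted homogeneous component of the corresponding minor of the $\varphi_i$. Thus $\dim E_0\le n$. Deleting the first $m$ entries maps $E_t$ onto $E_{t+1}$. So there are $r$ and $T$ with $\dim E_t=r$ for all $t\ge T$.

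If $r=0$, each $\bar\varphi$ depends only on $\xi_0,\ldots,\xi_{T-1}$ and is a polynomial, as required. Suppose that $r\ge1$. Choose series $\bar\varphi_1,\ldots,\bar\varphi_r$ of the above form whose vectors $\nabla_T\bar\varphi_l$ are a basis of $E_T$. Let $G_t$ be the matrix with rows $\nabla_t\bar\varphi_l$. Its rank is $r$ for all $t\ge T$.

Each $K_a\bar\varphi$ is either zero or equal to $\overline{K_a\varphi}$, and
\[
 \nabla_{T+1}\bar\varphi=\sum\nolimits_a\xi_0^a\,\sigma(\nabla_TK_a\bar\varphi).
\]
Therefore $G_{T+1}=\Lambda\,\sigma(G_T)$ for an $r\times r$ matrix $\Lambda$, which is invertible since $G_{T+1}$ has rank $r$. Deleting columns gives $G_{t+1}=\Lambda\,\sigma(G_t)$ for all $t\ge T$.

Fix a set $J$ of $r$ column indices $(s,i)$ on which $G_T$ has a nonzero minor, and let $\Delta_t\in\V$ be the minor of $G_t$ on $J$. Then $\Delta_{t+1}=\det\Lambda\cdot\sigma(\Delta_t)$. Hence, for $t\ge T$,
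\begin{equation}
\label{eq:minor}
 \Delta_t\ne0,\qquad
 \Delta_{t+1}\,\sigma(\Delta_T)=\Delta_{T+1}\,\sigma(\Delta_t).
\end{equation}

\textbf{Step 3: the minors cannot exist.}
Fix a generic $\vartheta$. For nonzero $\psi\in\V$, let $N(\psi)$ be the least degree of a term of $\psi$. Let $c(\psi)$ be the coefficient of the $\prec_\vartheta$-greatest term of that degree. Both quantities are unchanged by $\sigma$. On products, $N$ is additive and $c$ is multiplicative. By \eqref{eq:minor}, there are $e\in\mathbb Z$ and $q\ne0$ such that
\[
 N(\Delta_{T+j})=N(\Delta_T)+je,\qquad
 c(\Delta_{T+j})=c(\Delta_T)q^j.
\]

The norm $[\cdot]_R$ is submultiplicative, and $[\partial\psi/\partial\xi_{s,i}]_R\le[\psi]_{2R}$ for $R\ge1$. By Step 1, $\sup_t[\Delta_t]_R<\infty$. Hence $|q|R^e\le1$ for every $R\ge1$, which forces $e\le0$. So every $\Delta_t$, $t\ge T$, has a term of degree at most $N(\Delta_T)$.

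However, all terms of $\Delta_t$ have weight
\[
 \sum_{l=1}^r\deg_\theta\bar\varphi_l-\theta^t\sum_{(s,i)\in J}\kappa_i\theta^s,
\]
which is strictly increasing in $t$. This contradicts \textbf{(O)}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We establish five implications.

\textbf{(i) If $\deg H<\infty$, then $\deg H\le D$.}
All elements of $\A_H$ have finite degree, so $\mathbf G(\theta)$ holds for generic $\theta$. By Lemma \ref{lem:window}, every exponent $\alpha$ of a component of $H$ satisfies $P_\alpha(\theta)\le D\max_i\kappa_i$. Letting $\theta\to1$ gives $|\alpha|\le D\max_i\kappa_i$. Finally, $\kappa$ can be chosen arbitrarily close to $(1,\ldots,1)$.

\textbf{(ii) If \eqref{eq:growth} holds for no $c,R_0>0$, then $\deg H<\infty$.}
For every $\delta>0$, there are arbitrarily large $R$ such that $\|H_l\|_{R,\delta}<\infty$ for all $l$. By \eqref{eq:K}, the same norm is finite on $\mathcal L_H$. A polynomial of degree $k$ in elements of $\mathcal L_H$ then has finite norm $\|\cdot\|_{R,k\delta}$. Thus $\A_H$ satisfies \textbf{(T)}.

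Regard each group $(\xi_{ns},\ldots,\xi_{ns+n-1})$ as one input in $\R^{mn}$. The new operators $K_a$ are products of $n$ old ones, so $\A_H$ remains invariant. Property \textbf{(T)}, total degrees and the transcendence degree are unchanged. By Lemma \ref{lem:inj}, property \textbf{(I)} now holds as well.

In these variables, let $\theta_*$ be the supremum of all $\theta\le1$ such that $\mathbf W$ holds throughout $(0,\theta]$. Lemmas \ref{lem:zero} and \ref{lem:window} give $\theta_*>0$. The condition $\mathbf W(\theta)$ is a family of inequalities $P_\alpha(\theta)\le\deg_\theta(\varphi|_n)$ between continuous functions of $\theta$, so $\mathbf W(\theta_*)$ holds. If $\theta_*<1$, Lemmas \ref{lem:theta} and \ref{lem:window} extend $\mathbf W$ beyond $\theta_*$, a contradiction. Hence $\mathbf W(1)$ holds. Since $|\alpha|\le P_\alpha(1)$, we get $\deg H<\infty$.

\textbf{(iii) If $\deg H\le D$, then a cascade is a minimal SAS realization of $H$.}
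Let $\mathcal L^0=\{\varphi\in\mathcal L_H\mid\varphi(\epsilon)=0\}$. Its elements have degree at most $D$, so Lemma \ref{lem:inj} gives $\dim\mathcal L^0<\binom{mn+D}{D}$. The operator $K_0$ preserves $\mathcal L^0$, and $\deg K_a\varphi\le\deg\varphi-|a|$.

Choose a basis $z=(z_1,\ldots,z_D)$ of $\mathcal L^0$, in possibly empty blocks, such that $z_1,\ldots,z_j$ span the elements of degree at most $j$. Expanding $z(wu)=\sum_au^a(K_az)(w)$ gives \eqref{eq:casc}. The eigenvalues of the $A_j$ are those of $K_0$ on $\mathcal L^0$. Moreover, $H=Cz+H(\epsilon)$ for some $C$.

The constant $1$ and the entries of $z$ are linearly independent, so the reachable states affinely span the state space. Each entry of $z$ is an affine function of finitely many future outputs. This identity extends from the reachable states to their affine span, so the cascade is observable. Hence it is minimal.

\textbf{(iv) If $H$ is BIBO stable, then this cascade is stable.}
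BIBO stability excludes \eqref{eq:growth}, so (i)--(iii) apply. By \eqref{eq:K} with $\delta=0$, every element of $\mathcal L^0$ is BIBO stable.

Suppose that $K_0\psi=\mu\psi$ with $|\mu|\ge1$, for some nonzero $\psi$ in the complexification of $\mathcal L^0$. Choose $w\in\U_1^*$ with $\psi(w)\ne0$, and let $G=\sup_{\U_1^*}|\psi|$. For $b\in\{0,1\}^N$, put
\[
 q(b)=\psi\bigl((b_Nw)\cdots(b_1w)\bigr),
\]
where $b_iw$ is $w$ with every letter multiplied by $b_i$. Then $q$ is a polynomial of degree at most $D$, with $|q|\le G$ on $\{0,1\}^N$ and $q(0)=0$. At the $i$th unit vector, $q(e_i)=\mu^{(i-1)|w|}\psi(w)$.

There is $\tilde q\in\{\pm\operatorname{Re}q,\pm\operatorname{Im}q\}$ with $\tilde q(e_i)\ge|\psi(w)|/2$ for at least $N/4$ indices $i$. As in \cite{NS}, we symmetrize. Let these $b_i$ be independent and equal to $1$ with probability $\tau$, and set the others to zero. The expectation of $\tilde q(b)$ is a polynomial in $\tau$ of degree at most $D$, bounded by $G$ on $[0,1]$. Its derivative at zero is at least $N|\psi(w)|/8$. For large $N$ this contradicts Markov's inequality.

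\textbf{(v) A stable cascade is UEF on every $\U_R$ with every rate $\beta\in(\rho,1)$.}
Choose Euclidean norms on the blocks for which $\|A_j\|<\beta$. In the norm $\|z\|^2=\sum_j\eta^{2j}\|z_j\|^2$, the off-diagonal blocks of $A_u$ have size $O(\eta)$, uniformly for $u\in\U_R$. For small $\eta>0$ we get $\|A_u\|\le\beta$ on $\U_R$. Hence the states reachable with inputs in $\U_R$ are bounded, and
\[
 \|z(wv)-z(v)\|\le\beta^{|v|}\|z(w)\|.
\]

Part \textbf{(A)} follows from (i) and (ii). In \textbf{(B)}, we have shown $(1)\Rightarrow(4)\Rightarrow(3)$, and $(3)\Rightarrow(2)$ is immediate. If (2) holds, then for some $t$ every value of $H$ on $\U_R^*$ is within $1$ of a value on a word of length at most $t$. This gives (1).

Two claims of \textbf{(C)} remain. For $R\ge1$ and $w\in\U_R^*$, the polynomial $\tau\mapsto H_l(\tau w/R)$ has degree at most $D$ and is bounded by $\sup_tM_t(1)$ on $[-1,1]$. By \eqref{eq:coef}, its value at $\tau=R$ is $O(R^D)$, uniformly in $w$.

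Finally, let $H$ be UEF with rate $\beta$ on $\U_R$, and let $\psi$ be an eigenvector of $K_0$ in the complexification of $\mathcal L^0$, with eigenvalue $\mu$. It is a linear combination of maps $w\mapsto H_l(wv)-H_l(v)$ with $v\in\U_R^*$. Since $H(v)=H(0^tv)$, we get $\mu^t\psi(w)=\psi(w0^t)=O(\beta^t)$ for $w\in\U_R^*$. Thus $|\mu|\le\beta$.
\end{proof}

\begin{Remark}[Role of the assumptions]
\label{rem:sharp}
\emph{One amplitude is not enough.} For $x^+=x^2+u$, $x_0=0$, $y=x$ and $|u|\le1/8$, the interval $|x|\le1/4$ is invariant and the dynamics contracts it. The Hankel-rank is infinite, since the maps $H(w0^t)=H(w)^{2^t}$ are linearly independent.

\emph{Starting at rest is needed.} For $x_1^+=x_1/2$, $x_2^+=x_1x_2u$, $x_0=(1,1)$ and $y=x_2$, we have $y(t)=2^{-t(t-1)/2}u(0)\cdots u(t-1)$. This map is BIBO stable and has unbounded degree.

\emph{Discrete time is needed.} The system $\dot x=-x^3+u$, $x(0)=0$, $y=x$ is BIBO stable, although its output is not polynomial in the input.
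\end{Remark}

\begin{Remark}[Fading memory]
It is conjectured in \cite{PORD} that the maps with fading memory are those realized by exponentially stable SASs. The first example above shows that this needs a further hypothesis on a fixed input set. It does hold for polynomial response maps of finite algebraic rank when both properties are required on every $\U_R$. Indeed, fading memory on $\U_R$ means that $H$ extends continuously to the compact space of left-infinite sequences in $\U_R$, so $H$ is bounded there. Conversely, (v) gives such an extension for every stable cascade.
\end{Remark}

\section{Special cases}
We now apply Theorem \ref{thm:main} to a given representation \eqref{eq:sys}. Write $x(w)$ for the state reached under $w$. The coordinates of $w\mapsto x(w)$ generate an invariant algebra $\A_x\supseteq\A_H$ of transcendence degree at most $n$. Let $\mathcal X\subseteq\R^n$ be the Zariski closure of the reachable set. It is invariant under the dynamics, and it equals $\R^n$ if the reachable set has an interior point.

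\subsection{Observable and minimal polynomial systems}
In \cite{PORD}, minimal realizations inherit the stability of the input-output map. The polynomial counterpart is as follows.

\begin{Corollary}
\label{cor:iss}
Let \eqref{eq:sys} be BIBO stable. Suppose that it is observable, i.e., any two distinct states are distinguished by some input word, or that $n$ equals the algebraic rank of its response map. Then there are an SOS polynomial $V$ with $V(x_0)=0$, a polynomial $p$ with $p(0)=0$, and $\gamma\in(0,1)$ such that
\[
 V(x)\ge\|x-x_0\|_2^2,\qquad V(f(x,u))\le\gamma V(x)+p(u)
\]
for all $x\in\mathcal X$ and $u\in\R^m$. In particular, the system is ISS on $\mathcal X$ in the sense of \cite{JW}. Under the second hypothesis, $\mathcal X=\R^n$.
\end{Corollary}
\begin{proof}
\textbf{$\A_x$ is algebraic over $\A_H$.}
Under the second hypothesis, both algebras have transcendence degree $n$. The state coordinates are then algebraically independent, so $\mathcal X=\R^n$.

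Under the first hypothesis, use Lemma \ref{lem:inj} to regard both algebras as algebras of polynomials on $\U^n$. Let $\varphi_1,\ldots,\varphi_r$ be a transcendence basis of $\A_H$. If some coordinate $x_i$ is transcendental over $\A_H$, then $(\varphi_1,\ldots,\varphi_r,x_i)$ is a submersion on an open set. That set contains a curve along which the $\varphi_j$ are constant and $x_i$ is not. On this set, the differential of any element of $\A_H$ is a combination of the $d\varphi_j$. So all future outputs are constant along the curve, contrary to observability.

\textbf{The map $w\mapsto x(w)$ is BIBO stable.}
Fix $i$ and $R$. Let $\chi\in\A_H\setminus\{0\}$ be the leading coefficient of an equation for $x_i$ over $\A_H$. Then $\chi x_i$ satisfies a monic equation over $\A_H$, so it is BIBO stable.

Choose $v$ with $\chi(v)\ne0$. The series $\chi$ is a polynomial in the state of a stable cascade. Hence, for large $t$, $|\chi(w0^tv)|\ge|\chi(v)|/2$ for all $w\in\U_R^*$. Put $k=t+|v|$. The polynomials $q\mapsto\chi(wq)$ on $\U^k$ have degrees and coefficients bounded uniformly in $w\in\U_R^*$. So they are uniformly bounded away from zero on a fixed ball around $0^tv$.

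It follows that the polynomials $q\mapsto x_i(wq)$ are uniformly bounded on this ball. Their degrees are bounded too, so they are uniformly bounded on $\U_R^k$. After adding leading zeros, every word in $\U_R^*$ has the form $wq$. This proves the claim.

\textbf{Construction of $V$.}
Apply Theorem \ref{thm:main} with $y=x$. The cascade state constructed in (iii) is $z=Z(x)$ for a polynomial map $Z$ with $Z(x_0)=0$. The relation $x=x_0+CZ(x)$ and the equations \eqref{eq:casc}, with $z^+=Z(f(x,u))$, hold at reachable states, and hence on $\mathcal X$.

Choose Euclidean block norms with $\|A_j\|\le\beta<1$. The polynomials $B_{ji}$ and $b_j$ have degree at most $D$. So $\|z_j^+\|\le\beta\|z_j\|+r_j$, where
\[
 r_j=C_1\Bigl(\sum_{i<j}(\|z_i\|+\|z_i\|^2)+\|u\|_2+\|u\|_2^{2D}\Bigr).
\]
By convexity, $\|z_j^+\|^{2k}\le\beta\|z_j\|^{2k}+(1-\beta)^{1-2k}r_j^{2k}$. Hence the SOS polynomials $V_j=\sum_{k=1}^{2^{D-j}}\|z_j\|^{2k}$ satisfy
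\[
 V_j^+\le\beta V_j+C_2\sum\nolimits_{i<j}V_i+p_j(u)
\]
for polynomials $p_j$ with $p_j(0)=0$. Take $V=C_3\sum_j\eta^jV_j$, with $\eta>0$ so small that $\gamma=\beta+C_2\eta/(1-\eta)<1$. Since $x-x_0=Cz$, the lower bound on $V$ holds for large $C_3$.
\end{proof}

\subsection{Systems with rational coefficients}
For state-linear systems with a fixed finite input set, boundedness of trajectories is undecidable \cite{BT}. Requiring stability at every amplitude leads to a different answer.

\begin{Corollary}
\label{cor:dec}
There is an algorithm which, given $f,h,x_0$ with rational coefficients and $f(x_0,0)=x_0$, decides whether \eqref{eq:sys} is BIBO stable. If it is, the algorithm returns a stable cascade with the same response map.
\end{Corollary}
\begin{proof}
Represent an element of $\A_x$ by a polynomial $g(x)$. The operator $K_a$ replaces $g$ by the coefficient of $u^a$ in $g(f(x,u))$. By Lemma \ref{lem:inj}, linear relations in $\A_x$ can be decided on the truncations $\varphi|_n$, which are computable.

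Compute $D$. Starting from $1$ and the components of $H$, repeatedly enlarge their span by applying the $K_a$. If an element with $\deg(\varphi|_n)>D$ appears, then $\deg H>D$, and the system is not BIBO stable by Theorem \ref{thm:main}\,\textbf{(A)}. Otherwise the dimension stays at most $\binom{mn+D}{D}$. The process then stops with a basis of $\mathcal L_H$ and the matrices of the finitely many nonzero $K_a$ on it.

In the matrix algebra they generate, test whether the ideal generated by $\{K_a\}_{a\ne0}$ is nilpotent. This is equivalent to $\deg H<\infty$. Indeed, each such $K_a$ lowers finite degrees. Conversely, nilpotency bounds the number of nonzero entries $\alpha_s$ in an exponent of $H$, and these entries range over a finite set.

If the test fails, the system is not BIBO stable. If it succeeds, form the cascade of (iii), computing degrees from the matrices $K_a$. By (iv) and (v), $H$ is BIBO stable iff the rational matrices $A_j$ are stable, which the Schur--Cohn test decides.
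\end{proof}

\section{Conclusions}
For discrete-time polynomial systems started at rest, BIBO stability at all amplitudes is equivalent to realizability by a stable cascade. Within this class, the finite Hankel-rank and forgetting hypotheses of \cite{PORD} are consequences of BIBO stability, and observable realizations have SOS Lyapunov functions on the Zariski closure of their reachable sets.

Two questions remain open. The proof gives no explicit values for $c$ and $R_0$ in \eqref{eq:growth}. Also, we used an output bound that is uniform over inputs of a given amplitude, and we do not know whether it suffices that each bounded input produces a bounded output.

\end{document}
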